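# Learning the d-Level Nested Logit Model: Unknown Trees of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to learn a nested logit model when neither its tree nor its parameters are known. A seller of $n$ products picks assortments and observes independent customer choices, including decisions not to buy. We give an algorithm that offers at most three products at a time and runs in time polynomial in $n$ and $1/\epsilon$. With high probability, it returns a nested logit model that is within $\epsilon$ of the truth, in total variation, on every one of the $2^n$ assortments. The guarantee covers every tree whose no-purchase option is attached to the root, all positive attractiveness parameters and all dissimilarity parameters in $(0,1]$. It needs no bound on the depth and no separation between nests. The expected number of customers is $\tilde O(n^4/\epsilon^4)$, or $\tilde O(n^3/\epsilon^3)$ if each product sells with constant probability when offered alone. For fixed accuracy on assortments of bounded size, $\tilde O(n^2)$ customers suffice with adaptive experiments and $\tilde O(n^3)$ with experiments fixed in advance. Both exponents are optimal, the first among experiments that display a bounded number of products.

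## 1. Introduction

Li, Rusmevichientong and Topaloglu (2015) showed that depth is no obstacle to optimizing under the nested logit model. If $n$ products are the leaves of a tree with $d$ levels, then a revenue-maximizing assortment can be found in $O(dn\log n)$ operations. To use this result, a firm must know the tree. The tree records which products customers regard as close substitutes, and it need not match the categories in the catalog. The number of candidate trees is superexponential in $n$, and even for a given tree the log-likelihood is not jointly concave. With only eight products, Li et al. (2015) already choose their tree by a heuristic search.

We ask whether the whole model, including the tree, can be learned efficiently. No fixed amount of data recovers the tree exactly, because a nest whose dissimilarity parameter is nearly one leaves almost no trace. What the firm needs is a tree that predicts well. The predictions must hold for all assortments at once, since an optimizer will seek out any assortment whose revenue is overestimated. We show that such a tree can be learned in polynomial time from assortments chosen by the firm. Our contributions concern the structure of the model, the construction of the tree and the design of the experiments.

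Our structural result is a stability theorem. Suppose that two nested logit models nearly agree on the log-odds of every pair and on the relative strength of nesting in every triple. If the log-odds are bounded, then the models nearly agree on every assortment. The two trees may differ, and the loss in accuracy is polylogarithmic in the number of products, whatever the depths.

Our algorithm replaces the search over trees by one linear program, followed by single-linkage clustering. The difficulty is that some comparisons are too lopsided to measure, while the measurable ones may concern utility scales that differ by arbitrarily many orders of magnitude. We show that linear constraints on pairs and triples are enough to assemble this partial information into one tree.

Our experiments use either all assortments with at most three products, or an adaptively chosen collection of them with expected size $O(n^2\log n)$. For fixed accuracy and bounded assortment size, we prove lower bounds that match the resulting numbers of customers up to logarithmic factors.

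To our knowledge, this is the first polynomial-time guarantee that is uniform over assortments and over nested logit models with unknown nests, even for two levels.

## 2. Literature Review

Most work on estimating the nested logit model of McFadden (1978) takes the tree as given. Li et al. (2015) show that the log-likelihood is concave in the parameters of any one level and use coordinate ascent. Pham and Mai (2026) give a global method for maximum likelihood, which yields an approximation scheme when the number of nests is fixed. Aboutaleb et al. (2020) search over trees by mixed-integer nonlinear programming, without a polynomial bound on the running time.

A second line of work identifies nests from violations of independence of irrelevant alternatives. Benson et al. (2016) recover a tree from $O(n^2)$ adaptively chosen assortments with two or three products, provided that these violations are detected correctly. The use of pairs and triples is their idea. Kovach and Tserenjigmid (2022) give behavioral foundations for this approach. Yu et al. (2026) identify nests from $O(\log n)$ non-adaptive assortments under a general position assumption, and they give finite-sample guarantees and an extension to deeper trees. These papers aim at exact identification, for which the sample size must grow without bound as nests become harder to distinguish. We aim at prediction, and our bounds have no such dependence.

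The closest guarantee is that of Chierichetti et al. (2026), whose learning criterion we adopt. They learn a multinomial logit model with arbitrary weights, to accuracy $\epsilon$ on every assortment, from $O(n\log n/\epsilon^2)$ adaptive samples. This is the case of one level, where there is no tree to find. Learning a tree model without identifying its tree also has a precedent in phylogenetics; see Cryan et al. (2001).

We use several known tools. The entropy representation of the nested logit model goes back to Verboven (1996). Single linkage gives the largest ultrametric below given upper bounds; see Farach et al. (1995). Our triangulation of cycles is the classical argument that interval graphs are chordal. Quicksort with inconsistent comparisons is analyzed by Ailon and Mohri (2008) and Acharya et al. (2018).

Section 3 formulates the problem and states the main theorem. Section 4 gives the stability theorem. Section 5 builds the tree. Section 6 designs the experiments and gives the lower bounds, and Section 7 concludes.

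## 3. Learning Problem

The *alternatives* are the products $1,\dots,n$ and the no-purchase option $0$. They are the leaves of a rooted tree, in which $0$ is a child of the root. Each leaf $\ell$ has an attractiveness parameter $v_\ell>0$. Each non-leaf node $j$ other than the root has a dissimilarity parameter $\eta_j\in(0,1]$. Leaves may lie at different depths, since inserting nodes with $\eta_j=1$ changes nothing.

Given an assortment $S\subseteq\{1,\dots,n\}$, leaf $\ell$ has weight $V_\ell=v_\ell$ if $\ell\in S\cup\{0\}$, and weight zero otherwise. Each non-leaf node below the root has weight
$$V_j=\Big(\sum_{c\in\mathsf{Children}(j)}V_c\Big)^{\eta_j}.$$
A customer descends from the root, moving to each child with probability proportional to its weight. We write $\theta(S)$ for the distribution of the leaf that she reaches.

The firm knows only $n$. Each time it offers $S$, it observes an independent draw from $\theta(S)$. We use $\|\cdot\|$ for the total variation distance, which is half the $\ell_1$ distance.

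Fix $\epsilon,\delta\in(0,1/2)$ and an integer $k$ with $3\le k\le n$. We want accurate predictions for all assortments with at most $k$ products, so that $k=n$ covers every assortment. Let
$$\Lambda=\ln(n/\epsilon),\qquad \pi=\max\Big\{\min_{1\le\ell\le n}\theta_\ell(\{\ell\}),\ \epsilon/k\Big\}.$$
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of $\ln(n/(\epsilon\delta))$.

**Theorem 3.1 (Learning an Arbitrary Tree).** *There are an absolute constant $C$ and an algorithm with the following properties. Given $n,k,\epsilon$ and an integer $N$, the algorithm tests a collection of assortments, each with at most three products, on $N$ customers each. It runs in time polynomial in $n$, $N$ and $1/\epsilon$, and returns a nested logit model $\hat\theta$. If*
$$N\ \ge\ C\,\frac{k\,\Lambda^{12}\ln(n/\delta)}{\pi\,\epsilon^{3}},\tag{1}$$
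*then with probability at least $1-\delta$,*
$$\|\hat\theta(S)-\theta(S)\|\le\epsilon\qquad\text{for all }S\text{ with }|S|\le k.$$
*The collection can be taken to be either (a) all assortments with at most three products, or (b) an adaptively chosen collection with expected size $O(n^2\log n)$.*

Since $\pi\ge\epsilon/k$, the choice $N=\tilde O(k^2/\epsilon^4)$ works for every model. We prove the theorem in Sections 4–6. It implies that one data set serves all revenue vectors.

**Corollary 3.2 (From Data to Assortments).** *On the event in Theorem 3.1, the following holds for all revenues in $[0,\bar r]^n$ and all nonempty families of feasible assortments with at most $k$ products. An assortment that is optimal under $\hat\theta$ has true expected revenue within $2\epsilon\bar r$ of the optimum.*

*Proof:* The expected revenue of each feasible assortment differs between the two models by at most $\epsilon\bar r$. Apply this bound to the two optimal assortments. □

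The fitted tree has at most $n$ levels. Thus, when $k=n$ and there are no constraints, the algorithm of Li et al. (2015) finds such an assortment in $O(n^2\log n)$ further operations.

## 4. Properties of the Choice Probabilities

To compare models with different trees, we describe a model by quantities attached to pairs of alternatives. As in Appendix G of Li et al. (2015), let $\tau_{\mathsf{root}}=1$ and $\tau_j=\eta_j\tau_{\mathsf{Parent}(j)}$ for the other non-leaf nodes. The *utility* of leaf $\ell$ is $\mu_\ell=\tau_{\mathsf{Parent}(\ell)}\ln v_\ell$. For distinct alternatives $i,j$, the *scale* $\tau_{ij}$ is the value of $\tau$ at their lowest common ancestor. We set $\tau_{ii}=0$.

The scales form an ultrametric; that is, $\tau_{ij}\le\max\{\tau_{il},\tau_{jl}\}$. Hence the two longest sides of any triple are equal, and the diameter of a set is the largest distance from any one of its members.

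For a nonempty set $B$ of alternatives, we define an inclusive value $I(B)$ and a distribution $P(B)$ on $B$. For a singleton, $I(\{i\})=\mu_i$. If $B$ has diameter $t>0$, let $B^1,\dots,B^m$ be its classes under the equivalence relation $\tau_{ij}<t$, and set
$$I(B)=t\ln\sum_{c=1}^m e^{I(B^c)/t},\qquad P_i(B)=e^{(I(B^c)-I(B))/t}\,P_i(B^c)\quad\text{for }i\in B^c.\tag{2}$$

By induction, the weight of a node $j$ is $\exp\{I(B)/\tau_{\mathsf{Parent}(j)}\}$, where $B$ is the set of available alternatives below it. Therefore $\theta(S)=P(S\cup\{0\})$. Since $0$ is a child of the root, we also have
$$\theta_i(S)=(1-\theta_0(S))\,P_i(S)\qquad\text{for }i\in S.\tag{3}$$

Multiplying all utilities and scales by one positive constant leaves $P$ unchanged. Conversely, take any utilities and any ultrametric in which every $\tau_{0j}$ equals the diameter of the set of all alternatives. They define a nested logit model. Its nodes are the balls of the ultrametric, $\eta_j$ is the diameter of ball $j$ divided by that of its parent, and $\ln v_\ell$ is $\mu_\ell$ divided by the diameter of the parent of $\ell$.

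For a distribution $q$ on the alternatives, let $H(q)$ be its entropy. Let $H_t(q)$ be the entropy of the masses that $q$ gives to the classes of the relation $\tau_{ij}\le t$, and put
$$G(q)=\int_0^\infty H_t(q)\,dt .$$
The three results in this section are proved in Appendix A.

**Lemma 4.1 (Two Representations).** *Let $B$ be a set of alternatives and let $i\in B$.*

*(a) $I(B)$ is the maximum of $\sum_jq_j\mu_j+G(q)$ over distributions $q$ on $B$, and $P(B)$ attains it.*

*(b) Writing $B(i,t)=\{j\in B:\tau_{ij}\le t\}$, we have*
$$-\ln P_i(B)=\int_0^\infty\frac{I(B(i,t))-\mu_i}{t^2}\,dt .$$

*(c) If $i\in U\subseteq B$, then $P_i(B)\le P_i(U)$. Consequently, $\|P(B)-P(U)\|=\sum_{j\in B\setminus U}P_j(B)$.*

We measure two kinds of local quantities. The *log-odds* of a pair are
$$L_{ij}=\frac{\mu_i-\mu_j}{\tau_{ij}}=\ln\frac{P_i(\{i,j\})}{P_j(\{i,j\})}.$$
The *shape* of a triple $T$ consists of the ratios $\rho_f(T)=\tau_f/\operatorname{diam}(T)$ for its three sides $f$. At most one of these ratios is less than one. The next theorem shows that these quantities control all choice probabilities. Primes refer to the second model.

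**Theorem 4.2 (Stability).** *Consider two models $(\mu,\tau)$ and $(\mu',\tau')$ on a set $B$ of $b\ge2$ alternatives, and let $\alpha>0$. Suppose that, for all pairs $ij$, all triples $T\subseteq B$ and all sides $f$ of $T$,*
$$|L_{ij}|\le K,\qquad |L_{ij}-L'_{ij}|\le\alpha,\qquad|\rho_f(T)-\rho'_f(T)|\le\alpha .$$
*If $\beta=\alpha(K+2+2\ln b)<1$, then*
$$\|P(B)-P'(B)\|\le\exp\{\alpha+\beta\ln(e/\beta)\ln b\}-1 .$$

The shapes need only agree additively. A scale ratio of $10^{-9}$ in one model may be $10^{-100}$ in the other. This matters because no small experiment can tell such ratios apart.

To measure shapes, define
$$\lambda_l(B)=\ln\frac{1-P_l(B)}{P_l(B)},$$
so that $L_{ij}=\lambda_j(\{i,j\})$. Given a threshold $K\ge1$, the *truncated log-odds* of $B$ are the projections of the numbers $\lambda_l(B)$ onto $[-K-6,K+6]$.

**Lemma 4.3 (Shape of a Triple).** *Let $\xi\le1/10$, and let $T$ be a triple whose pairs satisfy $|L_{ij}|\le K+3$. Suppose that the truncated log-odds of $T$ and of its three pairs are known to within $\xi$. Then each $\rho_f(T)$ can be computed to within $O(K\xi)$.*

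## 5. An Algorithm for Building the Tree

Theorem 4.2 applies only to sets in which all pairs have moderate log-odds. Different assortments lead to different sets of this kind, and we need one tree that serves them all. This section constructs that tree from the information that experiments can supply.

A *$(K,\gamma)$-summary* of the model consists of the following.

1. A set of *discarded* products $j$, each with $L_{0j}\ge K$. All other alternatives, including $0$, are *retained*.
2. A set $E$ of pairs of retained alternatives. Each pair $ij\in E$ has an estimate $\hat L_{ij}=-\hat L_{ji}$ with $|\hat L_{ij}-L_{ij}|\le\gamma$ and $|\hat L_{ij}|\le K+\gamma$.
3. For each retained pair outside $E$, an orientation $i\succ j$ such that $L_{ij}\ge K$. No orientation has the form $0\succ j$.
4. For each triple $T$ with all sides in $E$, estimates with $|\hat\rho_f(T)-\rho_f(T)|\le\gamma$.

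From now on, we take $K=\lceil\ln(k/\epsilon)\rceil+4$. We let $\gamma$ be a rational number between $c\,\epsilon/(2\Lambda^5)$ and $c\,\epsilon/\Lambda^5$, where $c$ is a small absolute constant. In particular,
$$\gamma\le1/100,\qquad 5\gamma+3\gamma K\ln n<1/2 .\tag{4}$$

### 5.1 A Linear Program

The variables are a utility $x_i$ for each retained alternative, a scale $w_f$ for each $f\in E$, and a root scale $W\ge1$. There are four groups of constraints.

**(C1) Pairs.** For $ij\in E$, require $1\le w_{ij}\le W$ and $|x_i-x_j-\hat L_{ij}w_{ij}|\le\gamma w_{ij}$. For $i\succ j$, require $x_i-x_j\ge1$.

**(C2) No-purchase option.** For each retained product $j$, require $w_{0j}=W$ if $0j\in E$, and $x_j-x_0\ge KW$ otherwise.

**(C3) Measured triples.** Let $T$ have sides $f,g,h\in E$. If some side $f$ has $\hat\rho_f(T)<1-\gamma$, require
$$w_g=w_h,\qquad |w_f-\hat\rho_f(T)\,w_g|\le\gamma w_g .$$
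Otherwise, require each of $w_f,w_g,w_h$ to be at least $1-2\gamma$ times each of the others.

**(C4) Other triples.** Let $ij\in E$ satisfy $|\hat L_{ij}|<K-2\gamma$. Let $l$ be another retained alternative such that $il$ and $jl$ are not both in $E$.

- Suppose exactly one is in $E$. Name the endpoints so that $jl\in E$. Put $\sigma=1$ if $i\succ l$, and $\sigma=-1$ if $l\succ i$. If $\sigma(\hat L_{ij}+\hat L_{jl})\ge K-2\gamma$, require $\sigma(x_i-x_l)\ge(K-4\gamma)w_{ij}$. Otherwise, require $w_{ij}\le w_{jl}$.
- Suppose neither is in $E$. Name the endpoints so that $\hat L_{ij}\ge0$. If $l\succ i$ and $l\succ j$, require $x_l-x_j\ge(K-\gamma)w_{ij}$. If $i\succ l$ and $j\succ l$, require $x_i-x_l\ge(K-\gamma)w_{ij}$.

The summary determines which constraints are imposed, and all of them are linear. The next lemma, proved in Appendix B, records what they guarantee.

**Lemma 5.1 (Local Consistency).** *The linear program is feasible. In any feasible solution, consider a triple of retained alternatives with sides $f,g,h$, where $f\in E$. At least one of the following holds.*

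*(a) One of $g,h$ is in $E$ and has scale at least $w_f$.*

*(b) Both $g,h$ are in $E$, and $(1-2\gamma)w_f\le\min\{w_g,w_h\}$.*

*(c) Two members $i,j$ of the triple satisfy $(K-4\gamma)w_f\le|x_i-x_j|$.*

### 5.2 From the Linear Program to a Tree

**Solve-then-Link:**

`Step 1.` Find a feasible solution $(x,w,W)$ of (C1)–(C4).

`Step 2.` For each retained pair $ij\notin E$, set $w_{ij}=\min\{W,|x_i-x_j|/K\}$.

`Step 3.` For each retained pair $ij$, let $\tau'_{ij}$ be the minimum, over paths from $i$ to $j$ through retained alternatives, of the largest value of $w$ on the path. Set $\mu'_i=x_i$.

`Step 4.` Give each discarded product utility $x_0-KW$ and distance $W$ from all other alternatives. Return the model $\hat\theta$ defined by $(\mu',\tau')$.

Step 3 is single-linkage clustering. It produces an ultrametric with $0<\tau'_{ij}\le w_{ij}\le W$. By (C2), every $\tau'_{0j}$ equals $W$. Thus the output is a nested logit model with the no-purchase option attached to the root.

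The danger is that a long path pulls $\tau'_f$ far below $w_f$. The next lemma excludes this. Because utilities lie on a line, a path can be reduced to triples without lengthening its steps in utility. Moreover, only case (b) of Lemma 5.1 lets errors compound, and that case halves the path.

**Lemma 5.2 (Synthesis from Triples).** *Let $\zeta=\gamma(2+3\ln n)$. If $f\in E$ and $|\hat L_f|\le K-1$, then*
$$(1-\zeta)\,w_f\le\tau'_f\le w_f .$$

*Proof:* Write $f=ij$ and $M=\tau'_f$. We may assume $M<w_f$. Take a simple path from $i$ to $j$ on which $w$ is at most $M$. It has between two and $n$ steps. Since $M<W$, (C1) and Step 2 show that $x$ changes by at most $(K+2\gamma)M$ in each step. Put
$$D=\max\{(K+2\gamma)M,\ |x_i-x_j|\}.$$
The path and $f$ form a polygon, and $x$ changes by at most $D$ along each side.

Remove a vertex of the polygon with the largest value of $x$, and join its two neighbors by a diagonal. Both neighbors lie at most $D$ below the removed vertex, so they differ by at most $D$. Repeating this operation gives a triangulation in which $x$ changes by at most $D$ along every side and diagonal.

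Call the sides and diagonals *segments*. For a segment $g$, let $s(g)$ be the number of steps of the path between its endpoints. Define $p$ by $2^p=1/(1-2\gamma)$. By (4), $p\le3\gamma$.

Claim: Every segment $g\in E$ satisfies $w_g\le s(g)^p\,D/(K-4\gamma)$.

We use induction on $s(g)$. If $s(g)=1$, then $w_g\le M\le D/(K-4\gamma)$. Otherwise, $g$ is a side of a triangle of the triangulation whose other sides $g_1,g_2$ satisfy $s(g_1)+s(g_2)=s(g)$. Apply Lemma 5.1 to $g$ in this triangle. In case (a), the claim follows from the induction hypothesis. In case (b), apply the hypothesis to a side with $s\le s(g)/2$ and multiply by $2^p$. In case (c), $w_g\le D/(K-4\gamma)$. This proves the claim.

Taking $g=f$ gives
$$D\ \ge\ n^{-3\gamma}(K-4\gamma)\,w_f\ \ge\ (K-4\gamma-3\gamma K\ln n)\,w_f .$$
By (4), the right side exceeds $(K-1+\gamma)w_f$, which is at least $|x_i-x_j|$ by (C1). Hence $D=(K+2\gamma)M$, and
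$$\frac{M}{w_f}\ge n^{-3\gamma}\,\frac{K-4\gamma}{K+2\gamma}\ge1-\zeta .\qquad\square$$

**Theorem 5.3 (Accuracy of the Fitted Tree).** *Given any $(K,\gamma)$-summary, Solve-then-Link returns a model with $\|\hat\theta(S)-\theta(S)\|\le\epsilon$ whenever $|S|\le k$.*

*Proof:* Say that $i$ *dominates* $j$ in any of three cases: $i\succ j$; or $ij\in E$ and $\hat L_{ij}>K-1$; or $i=0$ and $j$ is discarded. In each case $L_{ij}\ge K-2$. We also have $L'_{ij}\ge K-2$, by (C1), Steps 2 and 4, and $\tau'\le w$.

Let $B=S\cup\{0\}$, and let $U$ consist of the members of $B$ that no member of $B$ dominates. A member with the largest true utility is in $U$, so $|B\setminus U|\le k$. By Lemma 4.1(c), each member of $B\setminus U$ is chosen with probability at most $e^{2-K}$ in either model. The same lemma gives
$$\|P(B)-P'(B)\|\le2ke^{2-K}+\|P(U)-P'(U)\|\le\epsilon/2+\|P(U)-P'(U)\| .$$

If $U$ is a singleton, we are done. Otherwise, every pair $ij$ in $U$ is in $E$ and has $|\hat L_{ij}|\le K-1$. Hence $|L_{ij}|\le K$. By (C1), the ratio $(x_i-x_j)/w_{ij}$ is within $2\gamma$ of $L_{ij}$ and is at most $K$ in absolute value. Since $\zeta\le1/2$, Lemma 5.2 gives
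$$|L'_{ij}-L_{ij}|\le2\gamma+2K\zeta .$$

Next, take a triple $T\subseteq U$ with sides $f,g,h$. In both cases of (C3), the ratio $w_f/\max\{w_f,w_g,w_h\}$ is within $2\gamma$ of $\rho_f(T)$, and likewise for the other sides. Lemma 5.2 then gives $|\rho'_f(T)-\rho_f(T)|\le2\gamma+2\zeta$.

Thus Theorem 4.2 applies to $U$ with $\alpha=2\gamma+2K\zeta$. Since $K=O(\Lambda)$, we have $\alpha\le\beta=O(\gamma\Lambda^3)=O(c\,\epsilon/\Lambda^2)$. It follows that
$$\alpha+\beta\ln(e/\beta)\ln|U|=O(c\ln(1/c)\,\epsilon).$$
For a small enough constant $c$, we obtain $\|P(U)-P'(U)\|\le\epsilon/2$. □

## 6. Design of the Experiments

In this section, we obtain a summary from customer choices, which completes the proof of Theorem 3.1. We then give the lower bounds.

### 6.1 Experiments Fixed in Advance

Choose $\xi\le\gamma$ of order $\gamma/K$, small enough that the error in Lemma 4.3 is at most $\gamma/6$. Then $\xi^{-2}=O(\Lambda^{12}/\epsilon^2)$.

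Call a set $B$ of two or three alternatives *observable* if $0\in B$, or if each $j\in B$ has $\theta_j(\{j\})\ge e^{-K-2}$. If $0\in B$, then offering $B\setminus\{0\}$ gives $N$ draws from $P(B)$. If $0\notin B$, then by (3) the purchases made when $B$ is offered are independent draws from $P(B)$. For an observable set of this second kind, Lemma 4.1(c) shows that the purchase probability is $\Omega(\pi)$. By (1) and a Chernoff bound, with probability at least $1-\delta/2$, each observable set supplies at least
$$C'e^{K}\xi^{-2}\ln(n/\delta)$$
draws. The constant $C'$ can be made as large as we wish by increasing $C$.

Truncating the log-odds amounts to projecting a probability $p$ onto $[p_0,1-p_0]$, where $p_0=1/(1+e^{K+6})$. Let $\bar p$ be this projection. Bernstein's inequality and a union bound show that, except with further probability $\delta/2$, all empirical frequencies $\hat p$ for observable sets satisfy
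$$|\hat p-p|\le(\xi/8)\min\{\bar p,1-\bar p\}.$$
Projection does not increase distances. Hence all empirical truncated log-odds of observable sets are accurate to within $\xi/2$. We round them to $O(\Lambda)$ bits, keeping the error below $\xi$ and keeping $\hat L_{ij}=-\hat L_{ji}$. Call this the *good event*.

*Proof of Theorem 3.1(a):* Assume the good event. Discard product $j$ if $\hat L_{0j}>K+\gamma$, which implies $L_{0j}\ge K$. Each retained product has $L_{0j}\le K+1$, so all retained pairs and triples are observable.

Put a retained pair in $E$ if $|\hat L_{ij}|\le K+\gamma$. Otherwise, orient it by the sign of $\hat L_{ij}$. Estimate the shapes by Lemma 4.3, and round them to within $\gamma/6$. This gives a $(K,\gamma)$-summary, so Theorem 5.3 applies.

The linear program has $O(n^2)$ variables and $O(n^3)$ constraints, with coefficients of $O(\Lambda)$ bits. It is therefore solvable in polynomial time. Step 3 is a minimum spanning tree computation. The output parameters $\eta_j$ and $\ln v_\ell$ are rational numbers of polynomial length. If a step cannot be carried out, which happens only outside the good event, we return an arbitrary model. □

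### 6.2 Adaptive Experiments

Most triples need not be tested, because their shapes can be inferred by sorting.

*Proof of Theorem 3.1(b):* For the analysis, draw the $N$ responses to every assortment in advance. The algorithm sees only those that it requests, and the good event is unchanged.

Test all assortments with one or two products. These determine the discarded products, the set $E$ and the orientations as before. For each retained alternative $i$, form the two lists
$$\{j:ij\in E,\ \hat L_{ij}\ge-\xi\},\qquad\{j:ij\in E,\ \hat L_{ij}\le\xi\}.$$
For $j,l$ in the same list, let
$$R(j,l)=\min\{1,\tau_{ij}/\tau_{il}\}=\rho_{ij}(\{i,j,l\}).$$

Claim: On the good event, at most one further assortment yields estimates of $R(j,l)$ and $R(l,j)$ that lie in $[0,1]$ and have error at most $\gamma'=\gamma/6$.

Suppose $\tau_{ij}\ne\tau_{il}$. Then $\tau_{jl}$ is the larger of the two, and
$$L_{jl}=(L_{il}\tau_{il}-L_{ij}\tau_{ij})/\tau_{jl}.$$
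Up to a common sign, both $L_{ij}$ and $L_{il}$ lie in $[-2\xi,K+2\gamma]$. Hence $|L_{jl}|\le K+1$. Thus, if $|\hat L_{jl}|>K+2$, we know that $\tau_{ij}=\tau_{il}$ and both ratios equal one. Otherwise, Lemma 4.3 applies to $\{i,j,l\}$. This proves the claim.

Say that $j$ precedes $l$ if $\hat R(j,l)<\hat R(l,j)$, breaking ties by index. In this case,
$$\tau_{il}\ge(1-2\gamma')\,\tau_{ij}.\tag{5}$$
Run quicksort on each list with this comparison and uniformly random pivots. Two members of a list are either compared directly or separated by a pivot $u$. In the second case, say $j$ precedes $u$ and $u$ precedes $l$. Then we set
$$\hat R(j,l)=\hat R(j,u)\,\hat R(u,l),\qquad\hat R(l,j)=1 .$$

By (5), $R(l,j)\ge1-4\gamma'$. Also by (5), the product $R(j,u)R(u,l)$ lies between $(1-4\gamma')\tau_{ij}/\tau_{il}$ and $R(j,l)$. Both inferred estimates therefore have error at most $6\gamma'=\gamma$.

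Consider a triple with all sides in $E$. A member with the largest true utility has the other two in its first list. A different member with the smallest true utility has the other two in its second list. Thus all three sides receive accurate estimates, and we again have a summary.

It remains to count comparisons. Given the responses, the comparisons in a list form a fixed tournament, which need not be transitive. Any $z$ vertices of a tournament include one with out-degree at least $(z-1)/2$. Hence, in a sublist of size $m$, fewer than $m/4+1$ members have out-degree below $m/8$, and the same holds for in-degree. For $m\ge8$, a pivot therefore leaves both parts with size at most $7m/8$ with probability at least $1/4$. Each member takes part in $O(\log n)$ rounds in expectation. Summing over all lists gives $O(n^2\log n)$ comparisons. □

### 6.3 Lower Bounds

The following theorem, proved in Appendix C, allows unlimited computation and predictions of any form.

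**Theorem 6.1 (Necessary Number of Customers).** *Let $n\ge3$ and $\epsilon\le1/40$. Consider a procedure that, with probability at least $2/3$, predicts $\theta(S)$ to within $\epsilon$ for all $|S|\le3$. Suppose it does so for every two-level model with $\min_\ell\theta_\ell(\{\ell\})\ge1/2$.*

*(a) If it chooses its assortments in advance, of any sizes, then it needs $\Omega(n^3/\epsilon^2)$ customers in expectation.*

*(b) If it chooses them adaptively, with at most $s$ products each, then it needs $\Omega(n^2/(s^2\epsilon^2))$ customers in expectation for some model.*

For fixed $k$ and $\epsilon$, the number of customers needed is thus $n^3$ for experiments fixed in advance, and $n^2$ for adaptive experiments of bounded size, up to logarithmic factors. In general, our upper bounds exceed these lower bounds by a factor of $\tilde O(k/(\pi\epsilon))$.

## 7. Conclusion

We showed that a nested logit model with an unknown tree of any depth can be learned in polynomial time from experiments with at most three products. The fitted model is accurate on every assortment and is itself a nested logit model, so existing optimization methods apply to it.

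Several questions remain. Our bounds are not tight in $\epsilon$, or when $k$ grows with $n$, and we have not tested the algorithm numerically. Adaptive experiments with large assortments escape Theorem 6.1(b), and they might allow a nearly linear number of customers, as in the multinomial logit model. Finally, our results do not cover data on assortments that the firm did not choose, or dissimilarity parameters above one.

## References

Aboutaleb, Y. M., M. Ben-Akiva, and P. Jaillet. 2020. Learning structure in nested logit models. arXiv:2008.08048.

Acharya, J., M. Falahatgar, A. Jafarpour, A. Orlitsky, and A. T. Suresh. 2018. Maximum selection and sorting with adversarial comparators. *Journal of Machine Learning Research* 19.

Ailon, N., and M. Mohri. 2008. An efficient reduction of ranking to classification. In *Proceedings of the Conference on Learning Theory*.

Benson, A. R., R. Kumar, and A. Tomkins. 2016. On the relevance of irrelevant alternatives. In *Proceedings of the International Conference on World Wide Web*.

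Chierichetti, F., M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. 2026. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.

Cryan, M., L. A. Goldberg, and P. W. Goldberg. 2001. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM Journal on Computing* 31 (2): 375–397.

Farach, M., S. Kannan, and T. Warnow. 1995. A robust model for finding optimal evolutionary trees. *Algorithmica* 13: 155–179.

Kovach, M., and G. Tserenjigmid. 2022. Behavioral foundations of nested stochastic choice and nested logit. *Journal of Political Economy* 130 (9): 2411–2461.

Li, G., P. Rusmevichientong, and H. Topaloglu. 2015. The d-level nested logit model: Assortment and price optimization problems. *Operations Research* 63 (2): 325–342.

McFadden, D. 1978. Modeling the choice of residential location. *Transportation Research Record*: 72–77.

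Pham, H. G., and T. Mai. 2026. Globally optimal estimation of nested logit models. arXiv:2610.25038.

Verboven, F. 1996. The nested logit model and representative consumer theory. *Economics Letters* 50 (1): 57–63.

Yu, X., W. Ma, and M. Zhao. 2026. Experimental assortments for choice estimation and nest identification. arXiv:2602.16137.

# Appendix

## A. Proofs for Section 4

**Proof of Lemma 4.1:** For (a), we use induction on $|B|$. The case of a singleton is immediate. Let $B$ have diameter $t>0$ and classes $B^c$ as in (2). Write $z_c=q(B^c)$, and let $q^c$ be the conditional distribution on $B^c$. The chain rule for entropy gives
$$G(q)=tH(z)+\sum_cz_cG(q^c).$$
Maximizing over the $q^c$ leaves $\sum_cz_cI(B^c)+tH(z)$. By the Gibbs inequality, its maximum is $I(B)$, attained at $z_c=e^{(I(B^c)-I(B))/t}$. This proves (a). In particular, $I$ is nondecreasing under inclusion.

For (b), let $t_1<\dots<t_m$ be the positive distances from $i$ to members of $B$. Put $B_0=\{i\}$ and $B_u=B(i,t_u)$. Then $B_u$ has diameter $t_u$, and $B_{u-1}$ is one of its classes. By (2),
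$$-\ln P_i(B)=\sum_{u=1}^m\frac{I(B_u)-I(B_{u-1})}{t_u}.\tag{6}$$
Substituting $1/t_u=\int_{t_u}^\infty t^{-2}dt$ gives (b).

The integrand in (b) is nondecreasing in $B$. This gives the inequality in (c), and the formula for the distance follows. □

**Proof of Theorem 4.2:** Fix $i\in B$. We will bound $P_i(B)$ above in terms of $P'_i(B)$.

Let $\{i\}=B_0\subset B_1\subset\dots\subset B_m=B$ be the distinct balls around $i$ in the *primed* model. For $s\ge1$, let $t_s$ and $t'_s$ be the diameters of $B_s$ in the two models. Both sequences are nondecreasing. Define
$$J_s=I(B_s)-\mu_i,\qquad J'_s=I'(B_s)-\mu'_i,\qquad y_s=\frac{J'_s-J'_{s-1}}{t'_s}\ge0 .$$
By (6), $\sum_sy_s=-\ln P'_i(B)$. Also let
$$F(q)=\sum_jq_j(\mu_j-\mu_i)+G(q),$$
and define $F'$ in the same way. By Lemma 4.1(a), $J_s$ and $J'_s$ are the maxima of $F$ and $F'$ over distributions on $B_s$.

Claim 1: For $1\le u\le s$, we have $|t_u/t_s-t'_u/t'_s|\le\alpha$. Moreover, every distribution $q$ on $B_s$ satisfies
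$$\frac{F(q)}{t_s}\ \ge\ \frac{F'(q)}{t'_s}-(\beta-\alpha)(1-q_i)-\frac{\alpha}{b}.\tag{7}$$

For a pair $f$ in $B_s$, the ratio $\tau_f/t_s$ is the minimum of $\rho_f(T)$ over triples $T\subseteq B_s$ containing $f$. It is one if there is no such triple. The same holds in the primed model, so
$$|\tau_f/t_s-\tau'_f/t'_s|\le\alpha .\tag{8}$$
Maximizing over pairs in $B_u$ gives the first assertion.

Since $\mu_j-\mu_i=L_{ji}\tau_{ij}$, inequality (8) also gives, for $j\in B_s\setminus\{i\}$,
$$\Big|\frac{\mu_j-\mu_i}{t_s}-\frac{\mu'_j-\mu'_i}{t'_s}\Big|\le(K+1)\alpha .$$

By (8), the primed partition of $B_s$ at radius $(z+\alpha)t'_s$ is at least as coarse as the unprimed partition at radius $zt_s$. Its entropy is therefore no larger. Integrating over $z\ge0$, and bounding the primed entropy by $H(q)$ at radii below $\alpha t'_s$, we obtain
$$G'(q)/t'_s\le G(q)/t_s+\alpha H(q).$$

Finally, apply the Gibbs inequality with weight $1$ on $i$ and weight $b^{-2}$ on each other alternative. It gives
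$$H(q)\le2(1-q_i)\ln b+\ln(1+1/b)\le2(1-q_i)\ln b+1/b .$$
The last three displays imply (7).

Claim 2: For each $s\ge1$,
$$J_s\ \ge\ \sum_{u=1}^sy_u\,(t_u-\beta t_s)^+-\alpha t_s/b .\tag{9}$$

Take $0\le r<s$. Let $q$ be obtained from $P'(B_s)$ by moving all the mass of $B_r$ onto $i$. By (2),
$$q_i=\exp\Big\{-\sum_{r<u\le s}y_u\Big\},\qquad\text{so}\qquad 1-q_i\le\sum_{r<u\le s}y_u .$$
Also by (2), the distribution $P'(B_s)$ conditioned on $B_r$ is $P'(B_r)$.

At every radius, the primed ball $B_r$ is either a union of primed classes or contained in one class. In both cases, the chain rule gives
$$H'_t(P'(B_s))=H'_t(q)+q_iH'_t(P'(B_r)).$$
Integrating and adding the linear terms yields $J'_s=F'(q)+q_iJ'_r$. Since $J'_r\ge0$,
$$F'(q)\ge J'_s-J'_r=\sum_{r<u\le s}t'_uy_u .$$
Now $J_s\ge F(q)$, so Claim 1 gives
$$\frac{J_s}{t_s}\ge\sum_{r<u\le s}y_u\Big(\frac{t_u}{t_s}-\beta\Big)-\frac{\alpha}{b}.$$
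Choose $r$ so that the sum contains exactly the indices $u\le s$ with $t_u>\beta t_s$. This is possible because $t_u$ is nondecreasing and $\beta<1$. Claim 2 follows.

To finish, set $t_{m+1}=\infty$. For $t\in[t_s,t_{s+1})$, the unprimed ball $B(i,t)$ contains $B_s$, and $(t_u-\beta t_s)^+\ge(t_u-\beta t)^+$. Also, $\int_{t_s}^{t_{s+1}}t_s\,t^{-2}dt\le1$ and $m<b$. Lemma 4.1(b) and (9) therefore give
$$-\ln P_i(B)\ \ge\ \sum_{s=1}^m\int_{t_s}^{t_{s+1}}\frac{J_s}{t^2}\,dt\ \ge\ \sum_{u=1}^my_u\int_{t_u}^\infty\frac{(t_u-\beta t)^+}{t^2}\,dt-\alpha .$$
Each integral on the right equals $1-\kappa$, where $\kappa=\beta\ln(e/\beta)\in(0,1)$. Hence
$$P_i(B)\le e^\alpha P'_i(B)^{1-\kappa}.$$

This holds for every $i$, and the right side is at least $P'_i(B)$. By concavity, $\sum_iP'_i(B)^{1-\kappa}\le b^\kappa$. Thus
$$\|P(B)-P'(B)\|=\sum_i\big(P_i(B)-P'_i(B)\big)^+\le e^\alpha b^\kappa-1 .\qquad\square$$

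**Proof of Lemma 4.3:** Write $\lambda_l=\lambda_l(T)$ and $\rho_f=\rho_f(T)$. Let $\rho$ be the smallest of the three ratios. For an ordering $(i,j,l)$ of $T$, define
$$A(i,j,l)=\frac{\lambda_l-L_{il}}{\ln(1+e^{L_{ji}})}.$$
We evaluate this quantity in three cases.

If $ij$ is a shortest side, then (2) gives $\lambda_l=L_{il}+\rho\ln(1+e^{L_{ji}})$. Since $I(\{i,j\})\le\max\{\mu_i,\mu_j\}+\tau_{ij}\ln2$, we obtain
$$A(i,j,l)=\rho,\qquad\lambda_l\le K+3+\ln2 .\tag{10}$$

If $il$ is a shortest side, then (2) and the identity $L_{ji}=L_{jl}-\rho L_{il}$ give
$$e^{\lambda_l}=e^{L_{il}}+e^{L_{jl}}(1+e^{L_{il}})^{1-\rho}\ge e^{L_{il}}(1+e^{L_{ji}}).$$
Therefore
$$A(i,j,l)\ge1.\tag{11}$$

If $jl$ is a shortest side, then the same formula for $e^{\lambda_l}$, with $i$ and $j$ exchanged, gives $e^{\lambda_l}\ge e^{L_{il}}+e^{L_{jl}}$. Here $L_{jl}-L_{il}=L_{ji}-(1-\rho)L_{lj}$. The function $z\mapsto\ln(1+e^z)$ is increasing and $1$-Lipschitz, so
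$$A(i,j,l)\ge1-\frac{(1-\rho)\,(L_{lj})^+}{\ln(1+e^{L_{ji}})}.\tag{12}$$

Label the members of $T$ as $1,2,3$ so that the estimates of $L_{12},L_{13},L_{23}$ are all at least $-\xi$. Such a labeling exists, since the true order of the utilities is one. The true values are then at least $-2\xi$. Put
$$A_{12}=A(2,1,3),\qquad A_{13}=A(3,1,2),\qquad A_{23}=A(3,2,1).$$
All three denominators are at least $1/2$.

By (10)–(12), $\min\{1,A_f\}$ is within $4\xi$ of $\rho_f$ for $f=12$ and $f=13$. Moreover, $\min\{1,A_{23}\}$ is within $2(K+3)(1-\rho_{12})$ of $\rho_{23}$.

For a side $f=ij$, let $l$ be the remaining member. If the estimate of $\lambda_l$ exceeds $K+5$, then $f$ is not a shortest side by (10), and we report the exact value $\rho_f=1$. Otherwise, $\lambda_l$ is unaffected by truncation, since also $\lambda_l\ge L_{il}\ge-K-3$ by Lemma 4.1(c). In that case, substituting the estimates gives $\min\{1,A_f\}$ to within $O(\xi)$.

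We thus obtain $\rho_{12}$ and $\rho_{13}$ to within $C_1\xi$, for an absolute constant $C_1$. If the estimate of $\rho_{12}$ is below $1-C_1\xi$, then $12$ is the unique shortest side, and we report $\rho_{23}=1$. Otherwise, $1-\rho_{12}\le2C_1\xi$, so the procedure above estimates $\rho_{23}$ to within $O(K\xi)$. □

## B. Proofs for Section 5

**Proof of Lemma 5.1:** We first show that the true model is feasible. Multiply its utilities and scales by a constant large enough that all positive scales are at least one. Set $x=\mu$ and $w=\tau$, and let $W$ be the root scale. Constraints (C1) and (C2) hold by the definition of a summary.

In the first case of (C3), $\rho_f(T)<1$. Hence $\tau_g=\tau_h$ and $\tau_f=\rho_f(T)\tau_g$, as required. In the second case, all three true ratios are at least $1-2\gamma$.

Next, consider (C4) with $jl\in E$ and $il\notin E$, so that $\sigma L_{il}\ge K$.

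Suppose first that $\sigma(\hat L_{ij}+\hat L_{jl})\ge K-2\gamma$. If $\tau_{il}\ge\tau_{ij}$, then $\sigma(\mu_i-\mu_l)\ge K\tau_{ij}$. If $\tau_{il}<\tau_{ij}$, then $\tau_{jl}=\tau_{ij}$, and
$$\sigma(\mu_i-\mu_l)=\sigma(L_{ij}+L_{jl})\tau_{ij}\ge(K-4\gamma)\tau_{ij}.$$
The constraint holds either way.

Suppose instead that $\sigma(\hat L_{ij}+\hat L_{jl})<K-2\gamma$. If $\tau_{ij}>\tau_{jl}$, then $\tau_{il}=\tau_{ij}$, and
$$\sigma L_{il}=\sigma L_{ij}+\frac{\tau_{jl}}{\tau_{ij}}\,\sigma L_{jl}\le\max\{\sigma\hat L_{ij},\ \sigma(\hat L_{ij}+\hat L_{jl})\}+2\gamma<K .$$
This is a contradiction. Hence $\tau_{ij}\le\tau_{jl}$, as required.

Now consider (C4) with $il,jl\notin E$. If $\mu_l$ were between $\mu_i$ and $\mu_j$, then
$$|\mu_i-\mu_j|\ge K(\tau_{il}+\tau_{jl})\ge K\tau_{ij},$$
contradicting $|\hat L_{ij}|<K-2\gamma$. Thus one of the two listed cases occurs. Suppose $l\succ i$ and $l\succ j$. If $\tau_{jl}\ge\tau_{ij}$, then $\mu_l-\mu_j\ge K\tau_{ij}$. Otherwise, $\tau_{il}=\tau_{ij}$, and
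$$\mu_l-\mu_j=(L_{li}+L_{ij})\tau_{ij}\ge(K-\gamma)\tau_{ij}.$$
The other case is symmetric. This proves feasibility.

Finally, take any feasible solution and a triple with side $f\in E$. If all its sides are in $E$, then the first case of (C3) gives (a), whichever side is the short one, and the second case gives (b). If some side is outside $E$ and $|\hat L_f|\ge K-2\gamma$, then (C1) gives (c). In every remaining case, (C4) gives (a) or (c). □

## C. Proofs for Section 6

**Proof of Theorem 6.1:** Put $u=10\epsilon\le1/4$. Start with a multinomial logit model $\theta$ in which products $a$ and $b$ have weight one. Form $\theta'$ by placing these two products in a nest whose parameter satisfies $2^\eta=2(1-u)$.

The models agree on assortments that do not contain both $a$ and $b$. On the others, all likelihood ratios lie in $[1-u,1/(1-u)]$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives
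$$\mathrm{KL}(\theta(S),\theta'(S))\le2u^2 .$$

Suppose the models differ by more than $2\epsilon$ on some assortment with at most three products. The procedure then distinguishes them with error probability at most $1/3$. Let $N_S$ be the expected number of offers of $S$ under $\theta$. We may assume that the total $\bar N=\sum_SN_S$ is finite. Pinsker's inequality and the chain rule for divergence give
$$\sum_SN_S\,\mathrm{KL}(\theta(S),\theta'(S))\ge2/9 .\tag{13}$$

For (a), the numbers $N_S$ do not depend on the model. Choose a triple with $N_{\{a,b,c\}}\le\bar N/\binom n3$. Set $v_a=v_b=v_c=1$ and $v_0=1/M$, and give all other products weight $M$.

As $M\to\infty$, the probabilities of choosing $c$ from $\{a,b,c\}$ tend to $1/3$ and $1/(3-2u)$. These differ by more than $2\epsilon$. Any other assortment containing $a$ and $b$ either equals $\{a,b\}$ or contains a product of weight $M$. In both cases, the two choice distributions have the same limit and bounded likelihood ratios, so their divergence tends to zero. Letting $M\to\infty$ in (13) gives
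$$2u^2\,\bar N\Big/\binom n3\ge2/9 ,$$
which proves (a).

For (b), give every alternative weight one. Each offer contains at most $\binom s2$ pairs of products. Hence, under $\theta$, some pair $a,b$ is offered together at most $\bar N\binom s2/\binom n2$ times in expectation. Nest this pair. The no-purchase probabilities for $\{a,b\}$ are $1/3$ and $1/(3-2u)$, so (13) applies. It gives
$$2u^2\,\bar N\binom s2\Big/\binom n2\ge2/9 ,$$
which proves (b). In all of these models, each product sells with probability at least $1/2$ when offered alone. □
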